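# Exact line search from an uncentered start in a trigonometric kernel interior-point algorithm: an exponential lower bound and the sharp exponent 3/16

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we study the large-update interior-point algorithm of Kheirfam and Moslemi, with a fixed update parameter, from a strictly feasible point that satisfies $x^Ts\le n$ but need not be near the central path. Their analysis bounds the number of steps in the first outer iteration by $O(\Psi_0^{3/4})$, where $\Psi_0$ is the initial proximity. We improve this to $O(n^{3/4}\log(2+\Psi_0/n))$ for the default step size and to $O(n^{3/4}(1+\Psi_0/n)^{3/16})$ for exact line search. We then show that the exponent $3/16$ cannot be lowered. On problems whose entries have $O(n)$ bits, exact line search takes at least $2^{n/5}$ steps, while the default step size takes $O(n^{7/4})$.

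**Keywords:** Linear optimization, kernel function, exact line search, lower bound.

## 1. INTRODUCTION

We deal with the linear optimization (LO) problem
$$\min\{c^Tx:\ Ax=b,\ x\ge0\},\tag{P}$$
where $A\in\mathbb R^{m\times n}$ has full row rank, and with its dual
$$\max\{b^Ty:\ A^Ty+s=c,\ s\ge0\}.\tag{D}$$

Large-update interior-point methods (IPMs) with the logarithmic barrier solve these problems in $O(n\log\frac n\varepsilon)$ iterations [12]. Peng et al. [11] and Bai et al. [3] lowered this bound by using other kernel functions, and El Ghami et al. [6] introduced a trigonometric one. Kheirfam and Moslemi [8] obtained $O(n^{3/4}\log\frac n\varepsilon)$ for
$$\psi(t)=t^2-2t+\frac1{\sin u(t)},\qquad u(t)=\frac{\pi t}{1+t}.\tag{1}$$

The abstract of [8] asks only for a strictly feasible starting point, whereas the algorithm also requires a small proximity at that point. Without this requirement, [8, Theorem 18] still bounds the number $K$ of inner iterations in the first outer iteration by $O(\Psi_0^{3/4})$. But the initial proximity $\Psi_0$ can be exponential in the input size. Target-following methods handle such starting points in polynomial time, with different search directions [7].

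Several lower bounds are known for other IPMs. Megiddo and Shub [10] showed that affine scaling trajectories starting near the boundary can pass all vertices of the Klee–Minty cube [9]. This is the closest precedent for our example. Todd and Ye [13] proved an $\Omega(n^{1/3})$ bound for long-step methods, and Deza et al. [5] forced nearly $\sqrt n$ path-following iterations. Allamigeon et al. [1, 2] obtained bounds exponential in the dimension, using data of exponential length.

In this paper, we determine how far the exponent in $O(\Psi_0^{3/4})$ can be lowered when the initial duality gap is at most $n$. For the default step size and for Armijo-type rules, the power becomes a logarithm (Theorem 7). For exact line search, the best exponent is $3/16$, even if an arbitrary polynomial factor in $n$ is allowed (Theorems 7 and 14). Thus the step size that is best in each iteration can be exponentially worse overall than the default one. The cause is the simple pole of (1): one exact line search can raise the duality gap to order $\Psi_0^{1/4}$, and removing this excess can cost nearly its $3/4$-th power.

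Our example composes reflections to produce exponentially many linear pieces, an idea familiar from [9] and [4]. The main work is to control every line search along these pieces.

Section 2 states the algorithm and the step size rules. Section 3 gives the properties of the kernel function that we need. The upper bounds are derived in Section 4 and the lower bound in Section 5. Section 6 contains final remarks.

## 2. THE PRIMAL-DUAL ALGORITHM

For a strictly feasible point and $\mu>0$, let
$$v=\sqrt{xs/\mu},\qquad \Psi=\sum_i\psi(v_i),\qquad \delta=\tfrac12\|\nabla\Psi(v)\|,\qquad g(t)=-t\psi'(t),$$
where operations on vectors are componentwise. In unscaled form, the search direction of [8] is the unique solution of
$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=\mu g(v).\tag{2}$$

**Algorithm 1**

```
Input: 0 < ε ≤ n, 0 < θ < 1, τ ≥ 1,
       a strictly feasible (x, y, s) with xᵀs ≤ n.
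μ := 1
while nμ ≥ ε do
    μ := (1 − θ)μ
    while Ψ > τ do
        solve (2) and choose a step size α
        (x, y, s) := (x, y, s) + α(Δx, Δy, Δs)
```

This is the algorithm of [8], with the input condition $\Psi\le\tau$ replaced by $x^Ts\le n$. The new condition can always be met by scaling $(c,y,s)$. We write $\Psi_0$ for the proximity after the first update of $\mu$, and $K$ for the number of inner iterations in the first outer iteration. Arithmetic is exact.

Let $\Psi(\alpha)$ be the proximity after a step of size $\alpha$. The default step size of [8] is $\tilde\alpha=(16+24\sqrt6\pi^2)^{-1}\delta^{-3/2}$. We consider two rules for choosing a strictly feasible step:

- **(A)** $\alpha\ge\zeta\tilde\alpha$ and $\Psi(\alpha)\le\Psi-\zeta\alpha\delta^2$, for a fixed $\zeta\in(0,1]$.
- **(E)** $\alpha$ minimizes $\Psi(\alpha)$.

Throughout, $\theta$ is fixed. The constants in $O(\cdot)$, $\Theta(\cdot)$, $\lesssim$ and $\asymp$ depend only on $\theta$ and $\zeta$.

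**Lemma 1** (Lemmas 2, 7 and 13–15 in [8]). *One has $\psi''>2$. If $\Psi\ge1$, then $\delta\ge\frac14\sqrt\Psi$, and every step $0<\alpha\le\tilde\alpha$ is strictly feasible and satisfies $\Psi(\alpha)\le\Psi-\alpha\delta^2$.*

Hence (A) covers the default step size, as well as Armijo backtracking from a trial step of at least $\tilde\alpha$. Under either rule,
$$\Psi-\Psi(\alpha)\gtrsim\delta^{1/2}\gtrsim\Psi^{1/4}.\tag{3}$$
So $\Psi^{3/4}$ drops by at least a constant per step, and from any iterate the inner loop ends within $O(\Psi^{3/4})$ steps.

## 3. THE KERNEL FUNCTION

Define $\psi_b(t)=\psi(t)-t^2$, $\phi(w)=\psi(\sqrt w)$ and $\chi(w)=\phi(w)-w$.

**Lemma 2.** *The following statements hold.*

1. *$\psi_b$ is convex, and $-\psi_b'(t)\asymp1+t^{-2}$.*
2. *$g(t)=\frac1{\pi t}+O(t)$ for $t\le1$, and $g(t)=-2t^2+O(t)$ for $t\ge1$. Moreover, $g(t)>0$ exactly when $t<1$.*
3. *$\phi'(w)=-g(\sqrt w)/(2w)$ increases strictly from $-\infty$ to $1$.*

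**Proof.** The function $\psi(t)-1/(\pi t)$ is analytic at $0$. The trigonometric term in (1) is invariant under $t\mapsto1/t$, so its derivative tends to $1/\pi$ at infinity. Since $\psi''>2$, the function $\psi_b'$ increases to $1/\pi-2<0$. Together with $\psi'(1)=0$, this gives the first two parts. The third follows from $\phi'(t^2)=1+\psi_b'(t)/(2t)$. ∎

Let $w=v^2$, let $w(\alpha)$ be its value after a step $\alpha$, and put
$$G=\sum_iw_i,\qquad\Gamma=\sum_ig(v_i),\qquad \bar w=w+\tfrac\alpha2g(v).$$
From (2) and $\Delta x^T\Delta s=0$, we get
$$\sum_iw_i(\alpha)=G+\alpha\Gamma,\qquad \alpha w'(\alpha)=2\bigl(w(\alpha)-\bar w\bigr).\tag{4}$$
Also $2\mu\bar w=x(s+\alpha\Delta s)+s(x+\alpha\Delta x)$, which gives
$$\bar w\ge\sqrt{w\,w(\alpha)}>0.\tag{5}$$

**Lemma 3.** *The function $\Psi(\alpha)$ is convex on the interval of strictly feasible steps. If $\Psi>0$, it has a minimizer there.*

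**Proof.** Each $\sqrt{w_i(\alpha)}$ is concave, being a geometric mean of positive affine functions. Since $\psi_b$ is convex and decreasing, $\sum_i\psi_b(\sqrt{w_i(\alpha)})$ is convex. The rest of $\Psi(\alpha)$ is affine by (4). Finally, $\Psi'(0)=-2\delta^2<0$, and $\Psi(\alpha)\to\infty$ at the right end of the interval. ∎

A superscript $+$ will denote a value at the next iterate. The next lemma says that exact line search does at least as well as a half step without second-order error.

**Lemma 4.** *Under rule* (E),
$$\sum_i\phi'(w_i^+)(w_i^+-\bar w_i)=0\qquad\text{and}\qquad\Psi^+\le\sum_i\phi(\bar w_i).$$

**Proof.** By (4), the equation states that $\Psi'(\alpha)=0$. The inequality follows by summing $\phi(\bar w_i)\ge\phi(w_i^+)+\phi'(w_i^+)(\bar w_i-w_i^+)$. ∎

## 4. ANALYSIS OF THE ALGORITHM

### 4.1. Growth of the duality gap

Call an iterate *far* if $\Psi\ge C_0(G+n)$, where $C_0$ is a sufficiently large constant. Put
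$$\varrho=\Psi/n,\qquad B=\sum_i1/v_i,\qquad \mathcal I=\{i:\ 1/v_i\ge B/(2n)\}.$$

**Lemma 5.** *At a far iterate, $\Gamma\asymp B\asymp\Psi$, $\sum_{i\in\mathcal I}1/v_i\asymp\Psi$ and $\delta^2\gtrsim\varrho^3\Psi$.*

**Proof.** Lemma 2 gives $\Psi\lesssim G+B$, $B\lesssim\Psi+n$, $\Gamma\lesssim B$ and $\Gamma+2G\gtrsim B$. These imply the first claim when $C_0$ is large. The indices outside $\mathcal I$ contribute at most $B/2$ to $B$. For $i\in\mathcal I$ we have $v_i\lesssim1/\varrho$, so $\delta^2\gtrsim\sum_{\mathcal I}v_i^{-4}\gtrsim\varrho^3\Psi$. ∎

**Lemma 6.** *Under rule* (E), *a step from a far iterate satisfies*
$$G^+-G\lesssim n\varrho^{1/4}+\sqrt{nG},\qquad \Psi-\Psi^+\gtrsim\Psi\min\{1,\alpha\varrho^3\}.$$

**Proof.** Let $D=G^+-G=\alpha\Gamma\asymp\alpha n\varrho$. By Lemma 4,
$$D/2=\sum_i|\chi'(w_i^+)|(w_i^+-\bar w_i).$$
Consider a positive term. It is $O(v_i^++1/v_i^+)$ by Lemma 2. By (5), $w_i^+>\bar w_i$ forces $\bar w_i>w_i$, so $v_i<1$. Therefore
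$$w_i^+>v_i^2+\tfrac\alpha2g(v_i)\gtrsim\min\{1,\alpha\}^{2/3}.$$
Summing gives $D\lesssim n(1+\alpha^{-1/3})+\sqrt{n(G+D)}$. This proves the first inequality if $\alpha\ge\varrho^{-3/4}$. For smaller $\alpha$, it follows from $D\asymp\alpha n\varrho$. Since $G\le n\varrho$, we also obtain $\alpha\lesssim\varrho^{-1/2}$.

Now compare $\phi(\bar w_i)$ with $\phi(w_i)$.

*Case 1: $v_i>1$.* Here $|g(v_i)|\lesssim w_i-1$ and $\alpha$ is small. So $1\le\bar w_i\le w_i$, and $\phi(\bar w_i)\le\phi(w_i)$.

*Case 2: $v_i\le1$.* Here $\bar w_i-w_i\lesssim\alpha/v_i$ and $\chi(\bar w_i)\le\chi(w_i)$. If $i\in\mathcal I$, then $-\chi'(w)\gtrsim w^{-3/2}$ gives
$$\chi(w_i)-\chi(\bar w_i)\gtrsim w_i^{-1/2}-\bar w_i^{-1/2}\gtrsim v_i^{-1}\min\{1,\alpha\varrho^3\}.$$

By Lemmas 4 and 5, the decrease of $\Psi$ is at least a constant times $\Psi\min\{1,\alpha\varrho^3\}$, minus $O(\alpha\Psi)$. The last term is absorbed when $C_0$ is large. ∎

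### 4.2. Iteration bound

**Theorem 7.** *For every input of Algorithm 1,*
$$K=O\bigl(n^{3/4}\log(2+\Psi_0/n)\bigr)\ \text{ under (A)},\qquad K=O\bigl(n^{3/4}(1+\Psi_0/n)^{3/16}\bigr)\ \text{ under (E)}.$$

**Proof.** Put $\varrho_0=2+\Psi_0/n$. Initially $G\le n/(1-\theta)$. Consider the steps before the first iterate that is not far. By (3) and Lemma 5, each satisfies $\Psi-\Psi^+\gtrsim n^{-3/4}\Psi$. So there are $O(n^{3/4}\log\varrho_0)$ of them.

Under (A), Lemma 5 shows that each of these steps satisfies
$$G^+-G\lesssim\varrho^{-3}(\Psi-\Psi^+).\tag{6}$$
Steps satisfying (6) raise $G$ in total by at most a constant times $\int_0^\infty\min\{1,(n/t)^3\}\,dt=3n/2$. Thus $\Psi=O(n)$ at the first iterate that is not far, and $O(n^{3/4})$ steps remain.

Under (E), Lemma 6 gives (6) when $\alpha\le\varrho^{-3}$. Every other step reduces $\varrho$ by a constant factor. Summing the first inequality of Lemma 6 over those steps, we see that the largest value $G_*$ of $G$ in this phase satisfies
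$$G_*\lesssim n\varrho_0^{1/4}+\sqrt{nG_*}\,\log\varrho_0.$$
Hence $G_*\lesssim n\varrho_0^{1/4}$. The first iterate that is not far has $\Psi\lesssim n\varrho_0^{1/4}$, and $O(n^{3/4}\varrho_0^{3/16})$ steps remain. ∎

The later outer iterations start with $\Psi\le\tau$. For $\tau=O(n)$, they take $O(n^{3/4}\log\frac n\varepsilon)$ steps, as in [8].

## 5. THE WORST-CASE EXAMPLE

### 5.1. A family of self-dual problems

Write $x=(\xi,\eta)\in\mathbb R^{2N}$, and call $(\xi_j,\eta_j)$ the *pair* $j$. Put $p=\xi+\eta$ and $q=\xi-\eta$. Fix a permutation of the pairs, and let $j^-$ be the predecessor of $j$. Given $x^0>0$, define
$$(Ax)_j=p_{j^-}-q_j,\qquad b=Ax^0,\qquad y^0=0,\qquad c=s^0=(1-\theta)(\eta^0,\xi^0).\tag{7}$$
From now on, $w_j=v_j^2=\xi_j\eta_j$ and $g_j=g(v_j)$. A dot denotes the derivative with respect to $\alpha$ along the search direction.

**Lemma 8.** *The matrix $A$ has rank $N$. Throughout the first outer iteration, $s=(1-\theta)(\eta,\xi)$, $\Psi=2\sum_j\phi(w_j)$, and*
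$$\dot q_j=\dot p_{j^-},\qquad\dot\xi_j=\frac{g_j+\xi_j\dot q_j}{p_j},\qquad\dot\eta_j=\frac{g_j-\eta_j\dot q_j}{p_j}.\tag{8}$$

**Proof.** The null space of $A$ is parametrized by $p$, so it has dimension $N$. Any two of its elements satisfy $2(\xi^T\tilde\eta+\eta^T\tilde\xi)=p^T\tilde p-q^T\tilde q=0$. Hence exchanging $\xi$ and $\eta$ maps it onto the range of $A^T$. Since the solution of (2) is unique, $s=(1-\theta)(\eta,\xi)$ implies $\Delta s=(1-\theta)(\dot\eta,\dot\xi)$. With $\mu=1-\theta$, the last equation of (2) becomes $\eta_j\dot\xi_j+\xi_j\dot\eta_j=g_j$, and (8) follows. ∎

In particular,
$$\dot p_j=\frac{q_j\dot q_j+2g_j}{p_j},\qquad\max\Bigl\{\frac{|\dot\xi_j|}{\xi_j},\frac{|\dot\eta_j|}{\eta_j}\Bigr\}\le\frac{|g_j|}{w_j}+\frac{|\dot q_j|}{p_j}.\tag{9}$$
A pair with $j^-=j$ is called *free*. It has $\dot\eta_j=0$ and $w_j(\alpha)=w_j+\alpha g_j$.

### 5.2. The itinerary and the starting point

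Let $k$ be a sufficiently large integer, and set
$$H=k^6,\quad a_r=8^rH,\quad r(i)=\lceil i/9\rceil,\quad\bar r=r(k),\quad a=a_{\bar r},\quad T=a^2.$$
Our permutation has the cycle
$$\mathrm D\to\mathrm E\to\mathrm C_k\to\dots\to\mathrm C_1\to\mathrm R_0\to\dots\to\mathrm R_{\bar r}\to\mathrm D.$$
There are also two free pairs $\mathrm U,\mathrm W$, and $N_1=k+\bar r+5$ free *padding* pairs. Thus $n=4N_1\le5k$. The pairs $\mathrm C_i$ and $\mathrm R_r$ form the *chain*, and $j\prec j'$ means that $j$ comes earlier in it.

The first line search will make $w_{\mathrm D}$ large. As it decreases again, $q_{\mathrm C_k}$ will fall at almost constant speed. Since $p_j\approx|q_j|$ when $w_j$ is small, the chain will imitate the following functions of a real variable $Y$.

Let $\ell_i=\frac32a_{r(i)}-H$ and $\kappa_{i-1}=\ell_i+\kappa_0+\dots+\kappa_{i-2}$ for $1\le i\le k$. Then $\kappa_0=11H$ and $\kappa_i=2\kappa_{i-1}+\ell_{i+1}-\ell_i$, so $\kappa_i\asymp2^iH$. With $\mathrm C_0=\mathrm R_0$, define $P_j=|Q_j|$ and
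$$Q_{\mathrm C_k}=Y,\qquad Q_{\mathrm C_i}=P_{\mathrm C_{i+1}}-\kappa_i\ \ (i<k),\qquad Q_{\mathrm R_r}=P_{\mathrm R_{r-1}}-(a_r-a_{r-1})\ \ (r\ge1).\tag{10}$$

Each $\kappa_i$ exceeds the sum of the preceding ones. Therefore $P_{\mathrm C_i}$ is the distance from $Y$ to $Z_i=\{\pm\kappa_{k-1}\pm\dots\pm\kappa_i\}$, where $Z_k=\{0\}$. The $2^k$ points of $Z_0$ bound $2^k-1$ intervals. Each has its midpoint in some $Z_i$ with $i\ge1$, and has half-length $\ell_i$. We call $i$ its *order*. The orders occur in the sequence $1,2,1,3,1,2,1,\dots$

Put $z=P_{\mathrm R_0}+H$. In an interval of order $i$,
$$P_{\mathrm C_i}=\tfrac32a_{r(i)}-z,\qquad P_{\mathrm C_l}=z-H+\sum_{l'<l}\kappa_{l'}\ \ (l<i),\qquad P_{\mathrm C_l}\ge\ell_l\ \ (l>i).\tag{11}$$
Moreover, for $\rho\ge1$,
$$P_{\mathrm R_\rho}=|z-a_\rho|\ \text{ if }z\ge a_{\rho-1},\qquad\tfrac34a_\rho\le P_{\mathrm R_\rho}\le\tfrac78a_\rho\ \text{ otherwise}.\tag{12}$$

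Let $Y$ decrease from $Y_0=H+\max Z_0$ to $\min Z_0$. We divide this motion into *legs*, whose endpoints are *stops*. At every stop except the first, one pair is *active*, and its event is called a *flip* or a *reset*. The first leg goes from $z=2H$ to $z=H$, where $\mathrm R_0$ flips. Each interval of order $i$ is then crossed as follows, with $r=r(i)$.

| Row | Change of $z$ | Event at the end |
|---|---|---|
| 1 | $a_0\to a_1$ | $\mathrm R_1$ flips |
| 2 | $a_\rho\to\frac{15}8a_\rho$ | $\mathrm R_{\rho-1}$ is reset |
| 3 | $\frac{15}8a_\rho\to\frac{22}8a_\rho$ | $\mathrm R_\rho$ is reset |
| 4 | $\frac{22}8a_\rho\to\frac{43}8a_\rho$ | $\mathrm R_{\rho-1}$ is reset |
| 5 | $\frac{43}8a_\rho\to a_{\rho+1}$ | $\mathrm R_{\rho+1}$ flips |
| 6 | $a_r\to\frac32a_r$ | $\mathrm C_i$ flips |
| 7 | $\frac32a_r\to a_r$ | $\mathrm R_r$ flips |
| 8 | $a_r\to\frac12a_r$ | $\mathrm C_i$ is reset |
| 9 | $\frac12a_r\to a_{r-1}$ | $\mathrm R_{r-1}$ flips |
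| 10 | $a_\rho\to a_{\rho-1}$ | $\mathrm R_{\rho-1}$ flips |

Rows 2–5 are repeated for $\rho=1,\dots,r-1$, and row 10 for $\rho=r-1,\dots,1$. We shall prove that each leg is one inner iteration. At a flip, the line search is stopped by the larger variable of the active pair. At a reset, it is stopped by the smaller one.

Define the sizes $L_{\mathrm C_i}=a_{r(i)}$ and $L_{\mathrm R_r}=a_r$, and put $\lambda_j=\max\{L_j,z\}$.

**Lemma 9.** *Consider a leg of length $\bar h$, with active pair $J$ at its start (if any) and $I$ at its end.*

1. *At both ends, $z\asymp\bar h$, the active pair has $L_j\asymp z$, and $P_j\gtrsim\lambda_j$ unless $j$ flips there.*
2. *We have $I\ne J$, and $P_J$ increases along the leg. The function $P_I$ starts at $\bar h$. It decreases if $I$ flips and increases if $I$ is reset. All other pairs satisfy $\bar h\le\frac{24}{25}P_j$ at the start.*
3. *At most three resets occur in a row. A reset of a pair comes two or three stops after its previous event.*

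**Proof.** Substitute the table into (11) and (12). In rows 1–10, the ratios $\bar h/P_j$ for $j\ne I,J$ are at most
$$\tfrac7{11},\ \tfrac89,\ \tfrac12,\ \tfrac{24}{25},\ \tfrac35,\ \tfrac47,\ \tfrac4{11},\ \tfrac47,\ \tfrac{24}{31},\ \tfrac89,$$
respectively. On the first leg, the middle formula of (11) holds for every $l$, and the ratios are at most $\frac16$. The other claims are read off directly. ∎

So each $Q_j$ keeps its sign inside a leg, and $P_j$ has a constant slope $e_j=\pm1$ along it.

We now choose $x^0$. For the chain, we specify the variables multiplied by $a$. Start with $q_{\mathrm C_k}=Y_0$. Give the smaller variable of $\mathrm C_i$ the value $2^{-i}$, and that of $\mathrm R_r$ the value $8^{-r}$. Compute each further $q_j$ from $p_{j^-}$ by subtracting the constant in (10). In these units, $q_j=Q_j(Y_0)+O(1)$ and $w_j\asymp H$.

For the other pairs, let $\nu=a^{-7}/64$ and put, in the original units,
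$$\xi_{\mathrm D}=\eta_{\mathrm D}=\nu,\quad\eta_{\mathrm E}=\frac T2,\quad v_{\mathrm E}=\frac{4\nu^2}T,\quad v_{\mathrm U}=\frac1{16T^2},\quad v_{\mathrm W}=k^3v_{\mathrm E}.$$
All free pairs have $\eta_j=1$. The padding pairs share the value of $\xi_j$ that makes $(x^0)^Ts^0=n$. This value is $2/(1-\theta)-o(1)$, so every product $x_i^0s_i^0$ is at most $2$. The pair $\mathrm E$ dominates the proximity:
$$\Psi_0\asymp1/v_{\mathrm E}\asymp a^{16}.\tag{13}$$

### 5.3. The first two iterations

**Lemma 10.** *Suppose that $\xi_{\mathrm D},\eta_{\mathrm D},\xi_{\mathrm E}$ are within $\omega T$ of $T/2$, where $1/T\le\omega\le1/10$. Suppose also that $v_{\mathrm E}\asymp1$ and $\sum_{\rm chain}|g_j|/p_j\lesssim T$. Then $|\dot q_j|\lesssim T$ on the cycle, $\dot p_{\mathrm E}=-T(1+O(\omega))$, and the variables of $\mathrm D$ and $\mathrm E$ have logarithmic derivatives $O(1)$.*

**Proof.** Since $|q_j|\le p_j$, (8) and (9) give $|\dot q_j|\le|\dot p_{\mathrm D}|+O(T)$ around the cycle. Also
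$$\dot p_{\mathrm D}=-T(1+O(\omega))+(q_{\mathrm D}/p_{\mathrm D})\dot q_{\mathrm D},\qquad |q_{\mathrm D}|/p_{\mathrm D}\le\tfrac52\omega.$$
Hence $\dot p_{\mathrm D}=-T(1+O(\omega))$. Now apply (9), using $q_{\mathrm E}/p_{\mathrm E}=1-O(T^{-2})$. ∎

**Lemma 11.** *After two steps of rule* (E),
$$\xi_{\mathrm D},\ \eta_{\mathrm D},\ \xi_{\mathrm E}=\tfrac T2\bigl(1+O(T^{-2})\bigr),\qquad w_{\mathrm W}=\tfrac{T^2}{4k^3}\bigl(1+O(T^{-2})\bigr).$$
*The pairs $\mathrm E$, $\mathrm U$ and the padding pairs have $w_j\asymp1$. Every chain variable has changed by a factor $1+O(1/a)$.*

**Proof.** Initially the chain has $g_j\asymp aH^{-1/2}$, $w_j\asymp H/a^2$ and $p_j\gtrsim H/a$. If $|\dot p_{\mathrm E}|\lesssim T$, then (9) gives $|\dot q_j|\lesssim T$ for the chain and for $\mathrm D$. The chain variables then have logarithmic derivatives $O(a^3/H)$. For $\alpha\lesssim T^{-2}$, they change by a factor $1+O(1/a)$ and contribute $O(kH^{-3/2}T^2)=o(T^2)$ to $\Psi'(\alpha)$. This applies to both steps below. The padding pairs contribute only $O(k)$.

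*Step 1.* Write $\alpha=\pi\nu^2Tt$. Since $q_{\mathrm D}=0$, Lemma 2 gives $\dot p_{\mathrm D}=1/(\pi\nu^2)+O(1)$. By (8),
$$\dot\xi_{\mathrm E}=\frac1{2\pi\nu^2}+O(1),\qquad\dot\eta_{\mathrm E}=-\frac1{2\pi\nu^2}+O(1),$$
so $\dot p_{\mathrm E}=O(1)$. Up to errors $O(T^{-3})$, the variables $\xi_{\mathrm D},\eta_{\mathrm D},\xi_{\mathrm E}$ become $tT/2$, and $\eta_{\mathrm E}$ becomes $(1-t)T/2$. For $t\asymp1$, up to factors $1+O(T^{-2})$, we have $w_{\mathrm W}(\alpha)=tT^2/(4k^3)$ and $w_{\mathrm U}(\alpha)=(1+t)v_{\mathrm U}^2$.

Consider the values $t=1+O(T^{-2})$ for which $w_{\mathrm E}(\alpha)$ lies in a fixed compact subinterval of $(0,\infty)$. There
$$\frac1{2T^2}\frac{d\Psi}{dt}=\frac12-\frac{2\sqrt2}\pi-\frac14\phi'(w_{\mathrm E}(\alpha))+o(1),$$
where the three terms come from $\mathrm D$, $\mathrm U$ and $\mathrm E$. By Lemma 2, this changes sign near the solution of $\phi'(w)=2-8\sqrt2/\pi$. By Lemma 3, the line search stops there.

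*Step 2.* Lemma 10 now applies. We have $g_{\mathrm U}=(\vartheta+o(1))T^2$ with $\vartheta=8\sqrt2/\pi$. For $\alpha=t/T^2$ and $t\asymp1$,
$$\tfrac12\,d\Psi/dt=\vartheta\phi'(\vartheta t)-\tfrac12+o(1).$$
Since $1/(2\vartheta)<1$, the line search stops at some $t\asymp1$, where $w_{\mathrm U}\asymp1$. The other variables outside the chain change by a factor $1+O(T^{-2})$. ∎

### 5.4. Following the itinerary

From now on, multiply the chain variables by $a$, write $\alpha=h/a^3$, and use a prime for $d/dh$. Equations (8) keep their form, with $g_j$ replaced by $\gamma_j=g(v_j/a)/a$. For $v_j\le a/2$, which will always hold, we have $\gamma_j\asymp1/v_j$. The derivative $F=\Psi'(\alpha)/T^2$ is a sum over the pairs, to which a chain pair contributes
$$-\gamma_j(h)\Bigl(\frac{\xi_j'}{\xi_j(h)}+\frac{\eta_j'}{\eta_j(h)}\Bigr).\tag{14}$$

We first treat the pairs outside the chain. The induction below gives $\sum\gamma_j/p_j=O(1)$ at each iterate, and uses only steps $h\le2\bar h$. The total length of the legs is $O(2^kH)$, and $a^3\ge2^kH^3$. So the step sizes $\alpha$ sum to $O(H^{-2})$.

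By Lemmas 2 and 10, the variables outside the chain have logarithmic derivatives $O(1)$ while they remain within ten percent of their values after the second step. Hence they stay within a factor $1+O(H^{-2})$ of these values. Consequently,
$$q_{\mathrm C_k}'=-1+O(k^{-5}),\qquad F(h)=-1-k^{-3}+O(k^{-5})+\text{the terms (14)}.\tag{15}$$
Here $-1$ in $F$ comes from $\mathrm D$, and $-k^{-3}$ comes from $\mathrm W$.

On a given leg, put $(f_j,\sigma_j)=(\xi_j,\eta_j)$ if $Q_j>0$, and $(f_j,\sigma_j)=(\eta_j,\xi_j)$ if $Q_j<0$. At a stop we use the labels of the next leg, so a flip exchanges the labels of the active pair. With $u_j=f_j'-\sigma_j'$ and $\beta_j=hu_j/p_j$, (8) becomes
$$f_j(h)=(1+\beta_j)f_j+\frac{h\gamma_j}{p_j},\qquad\sigma_j(h)=(1-\beta_j)\sigma_j+\frac{h\gamma_j}{p_j}.\tag{16}$$

We say that an iterate *matches* a stop if the following conditions hold, where $c_1>0$ is a small absolute constant.

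- **(M1)** Every chain pair has $p_j=P_j+O(\lambda_j/k)$. Unless it flips at this stop, it also has $\sigma_j\le f_j$.
- **(M2)** Every inactive chain pair has $v_j^3\ge c_1z$ and $v_j\le\lambda_j/k$.
- **(M3)** The active pair $J$ has $k^2/z\lesssim\gamma_J^3\lesssim z^{1/3}$. If it flips, then also $\gamma_J/\sigma_J=1+O(1/k)$ and $0\le\sigma_J'\le k^{-2}$.

By (10), the errors $E_j=p_j-P_j$ of consecutive chain pairs satisfy
$$E_j=\pm E_{j^-}+2\sigma_j.\tag{17}$$
The sizes $L_j$ are nonincreasing up to $\mathrm R_0$ and increasing afterwards. So if all $\sigma_j\lesssim\lambda_j/k^2$, it suffices to check the first part of (M1) for one pair with $L_j\asymp z$. Using $\mathrm R_0$, we see that the iterate of Lemma 11 matches the first stop.

**Lemma 12.** *Suppose that the iterates have matched all stops up to the start of a leg, and let $I,J$ be as in Lemma 9. Then the next iterate matches the next stop, except possibly for the upper bounds $v_j\le\lambda_j/k$ and $\sigma_I'\le k^{-2}$. Moreover:*

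1. *For $j\ne I,J$, we have $|\beta_j|=\bar h/P_j+O(1/k)$, $v_j^+\asymp v_j$ and $(v_j^+)^3\le(1-\beta_j^2)^{3/2}v_j^3+O(z)$.*
2. *We have $(v_J^+)^3\gtrsim kz$. Also $(v_J^+/z)^2\lesssim k^{-5}$ if $J$ was reset, and $(v_J^+/z)^2\lesssim k^{-5}+\sigma_J'$ if $J$ flipped.*
3. *If $I$ flips, then $(\sigma_I')^+\lesssim k^{-3}+\Omega$, where $\Omega=\sum_{j\prec I}(v_j^+/\lambda_j^+)^2$.*

**Proof.** We repeatedly use $z^{-8/9}\le k^{-5}$.

*The direction.* Every pair that has not just flipped has $p_j\gtrsim\lambda_j$, $\sigma_j\lesssim\lambda_j/k^2$ and $\gamma_j/p_j\lesssim k^{-5}$. For such a pair,
$$p_j'=(1-2\sigma_j/p_j)u_j+O(k^{-5}).\tag{18}$$
If $J$ has just flipped, then $p_J'=u_J+2\sigma_J'=u_J+O(k^{-2})$. Starting from (15) and passing along the chain, we obtain
$$u_j=e_j+O(1/k),\qquad f_j'=e_j+O(1/k).$$
Below we consider steps $h=\bar h(1+O(1/k))$.

*Case 1: $j\ne I,J$.* Lemma 9 gives $|\beta_j|\le0.97$, so both variables stay positive. By (16),
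$$w_j(h)=(1-\beta_j^2)v_j^2+\Theta(z/v_j).$$
This is at least an absolute constant times $z^{2/3}$, which fixes $c_1$. Since $z/v_j\lesssim v_j^2$, it also gives part 1. Both logarithmic derivatives at $h$ are $O(1/z)$, so the term (14) is $O(z^{-4/3})$.

*Case 2: $j=J$.* After a reset, (M3) gives $\sigma_J/\gamma_J\asymp1/(z\gamma_J^3)\lesssim k^{-2}$. Hence $\sigma_J'>0$ and $\sigma_J(h)\asymp\gamma_J$. After a flip, $\sigma_J'\ge0$ and $\sigma_J(h)\asymp\gamma_J+z\sigma_J'$. In both cases $f_J$ increases and $f_J(h)\asymp z$. The bounds on $\gamma_J$ now give part 2. Again, the term (14) is $O(z^{-4/3})$.

*Case 3: $j=I$.* If $I$ is to flip, then $f_I(h)$ vanishes at some $h_*=\bar h(1+O(1/k))$. The other variable increases, and $\sigma_I(h)\asymp\sigma_I$ because $\gamma_I/\sigma_I\asymp z/v_I^3\lesssim1$.

If $I$ is to be reset, then Lemma 9(3) and parts 1 and 2 for the preceding legs give $v_I^3\gtrsim kz$. Thus $\gamma_I\lesssim\sigma_I/k$. By (16), $\sigma_I(h)$ vanishes at some $h_*=\bar h(1+O(1/k))$, while $f_I$ increases and $f_I(h)\asymp z$.

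*The line search.* Put $\Delta=h_*-h$. In either situation, for $0<\Delta\le z/k$ we have $w_I(h)\asymp w_I\Delta/z$, and the term (14) of $I$ is
$$\gamma_I(h)\Bigl(\frac1\Delta-O\Bigl(\frac1z\Bigr)\Bigr)\asymp\Bigl(\frac z{w_I}\Bigr)^{1/2}\Delta^{-3/2}.$$
This is $o(1)$ at $\Delta=z/k$ and tends to infinity as $\Delta\to0$. By (15) and Lemma 3, the line search stops in this range, at a point where
$$\Delta\asymp\gamma_I^+\asymp(z/w_I)^{1/3},\qquad\gamma_I^+/\Delta=1+k^{-3}+O(k^{-5}).\tag{19}$$
Here we used $z^{2/3}\lesssim w_I\lesssim z^2/k^2$, which also gives the bounds on $\gamma_I^+$ in (M3).

*The position.* At the new point, all $\sigma_j\lesssim\lambda_j/k^2$, and $f_j\gtrsim\lambda_j$ unless $j$ flips. If $I$ flips, then $P_I^+=0$ and $p_I^+\lesssim z/k^2$. So (17) gives (M1), with a constant independent of the previous one. If $I$ is reset, then $p_I^+=2\bar h+O(z/k)$, and (17) gives (M1) with a possibly larger constant. At most three resets occur in a row, so these constants stay bounded. For large $k$, they do not affect the constants in (M2), (M3) or the bounds on $v_j^+$.

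*The direction after a flip.* Suppose that $I$ flips. Then $\sigma_I^+=|f_I'|\Delta$, so (19) gives $\gamma_I^+/\sigma_I^+=1+O(1/k)$. In particular, $\sum\gamma_j^+/p_j^+=O(1)$, and (15) holds at the new point. Put $m_j=p_j'/u_j$. Then
$$|u_I|\,u_I^+=(1+O(k^{-5}))\prod_{j\prec I}m_jm_j^+.$$
We claim that each factor satisfies
$$1-O\bigl(k^{-5}+(v_j^+/\lambda_j^+)^2\bigr)\le m_jm_j^+\le1+O(k^{-5}).$$
This follows from (18) and Cases 1 and 2, unless $j=J$ has just flipped. For that pair,
$$m_J=\frac{f_J'+\sigma_J'}{f_J'-\sigma_J'}\ge1,\qquad m_J^+=\frac{f_J(h)-\sigma_J(h)}{f_J(h)+\sigma_J(h)}+O(k^{-5}),$$
which gives the lower bound. Also $\sigma_J'=(\sigma_J/p_J)(\gamma_J/\sigma_J-u_J)\lesssim\sigma_J/(kp_J)$, so $f_J\sigma_J'\le\sigma_Jf_J'$. Hence $\sigma_J(h)/f_J(h)\ge\sigma_J'/f_J'$, which gives the upper bound.

Thus $1-O(k^{-4}+\Omega)\le|u_I|u_I^+\le1+O(k^{-4})$. Since $|f_I'|=(1-\sigma_I/p_I)|u_I|+O(k^{-5})$, (19) yields
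$$0<\frac{\gamma_I^+}{\sigma_I^+}-u_I^+\lesssim k^{-3}+\Omega+\frac{\sigma_I}{p_I}.$$
The positive sign is secured by the term $k^{-3}$, and this is the purpose of the pair $\mathrm W$. Multiplying by $\sigma_I^+/p_I^+\lesssim\min\{1,\gamma_I^+/\sigma_I\}$, we obtain
$$0<(\sigma_I')^+\lesssim k^{-3}+\Omega+\gamma_I^+/p_I.$$
The last term is $O(k^{-5})$, which proves part 3. ∎

**Lemma 13.** *Starting with the iterate of Lemma 11, successive iterates of rule* (E) *match all successive stops.*

**Proof.** We use induction on the stops and verify the two bounds left open by Lemma 12.

Consider a run of consecutive legs on which a pair $j$ is neither $I$ nor $J$. By Lemma 12(1), $v_j^3$ exceeds its value at the start of the run by at most $S$, where $S$ starts at zero and
$$S^+=(1-\beta_j^2)^{3/2}S+O(z).$$
Put $\Lambda=L_j^3/H^2$. We claim that
$$S\lesssim\Lambda+z\lesssim\lambda_j^3/H^2.\tag{20}$$

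Since $z\asymp\bar h$, legs of total length $O(\Lambda)$ contribute $O(\Lambda)$. For $j=\mathrm C_i$, the run meets at most one interval of order greater than $i$, and its remaining length is $O(2^iH)=O(\Lambda)$. For $j=\mathrm R_\rho$, either $z\le a_\rho$ throughout the run and its length is $O(2^{9\rho}H)=O(\Lambda)$, or the run lies in one interval with $z\ge a_\rho$.

It remains to bound the contribution of one interval in which, by (11) and (12), $P_j\le z+O(\Lambda)$. In rows 1–9, this contribution is $O(z)$, by summing a geometric series. In row 10, as long as $z$ exceeds a large constant times $\Lambda$, we have $|\beta_j|\ge0.87$. Therefore
$$(1-\beta_j^2)^{3/2}<0.12<\tfrac18=z^+/z,$$
and the contribution remains $O(z)$. The remaining legs of row 10 have total length $O(\Lambda)$. This proves (20).

Call an inactive pair *clean* if it has had no event, or if its last event was a reset. By (20), Lemma 12(2) and the initial values,
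$$(v_j/\lambda_j)^2\lesssim\begin{cases}k^{-5}&\text{if $j$ is clean,}\\ k^{-5}+\sigma_j'&\text{otherwise,}\end{cases}\tag{21}$$
where $\sigma_j'$ is the value at the last flip of $j$.

When $\mathrm C_i$ or $\mathrm R_0$ flips, the table shows that all earlier chain pairs are clean. So Lemma 12(3) gives $\sigma'\lesssim k^{-3}$ for these flips.

When $\mathrm R_\rho$ with $\rho\ge1$ flips, the pairs $\mathrm R_1,\dots,\mathrm R_{\rho-1}$ have been reset since their last flips. The only earlier pairs that may fail to be clean are $\mathrm R_0$ and one $\mathrm C_i$. By the preceding paragraph and (21), $\Omega\lesssim k^{-3}$, and again $\sigma'\lesssim k^{-3}$.

These constants do not depend on the stop. For large $k$ we get $\sigma'\le k^{-2}$, and (21) gives $v_j\le\lambda_j/k$. ∎

### 5.5. Iteration bound

**Theorem 14.** *Fix a rational $\theta\in(0,1)$. For infinitely many $n$, there is an LO problem with a strictly feasible point $(x^0,y^0,s^0)$ such that:*

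1. *$A$ has entries in $\{0,\pm1,2\}$, and $b,c,x^0,y^0,s^0$ have rational entries of $O(n)$ bits.*
2. *$(x^0)^Ts^0=n$, all products satisfy $x_i^0s_i^0\le2$, and $\log\Psi_0\asymp n$.*
3. *For every threshold $1\le\tau\le2^{n/5}$, Algorithm 1 with exact line search has*
$$K\ge2^{n/5}\qquad\text{and}\qquad K\gtrsim\frac{\Psi_0^{3/16}}{(\log\Psi_0)^{18}}.$$
4. *With rule* (A), *and in particular with the default step size, $K=O(n^{7/4})$.*

*Consequently, no bound $K=O(n^C\Psi_0^{\,e})$ with constants $C$ and $e<3/16$ holds for exact line search on all inputs of Algorithm 1.*

**Proof.** Take problem (7) with the starting point of Section 5.2. Parts 1 and 2 follow from the construction and (13).

From the first step to the last stop, $\Psi\gtrsim T^2\ge2^{4k/3}H^4$. Thus $\Psi>\tau$, and the inner loop continues. Every point of $Z_0$ is a stop, so Lemma 13 gives $K\ge2^k\ge2^{n/5}$. By (13),
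$$\Psi_0^{3/16}\asymp a^3\le2^{k+8}k^{18}.$$
Since $k\asymp\log\Psi_0$, part 3 follows. Part 4 follows from Theorem 7, and the last statement from parts 2 and 3. ∎

## 6. CONCLUSION

We have analyzed the algorithm of [8] from arbitrary strictly feasible points with duality gap at most $n$. With the default step size, an uncentered start adds only $O(n^{3/4}\log(2+\Psi_0/n))$ iterations. With exact line search, the exponent of $\Psi_0$ can be lowered from $3/4$ to $3/16$ and no further, and the number of iterations is not polynomial in the input size.

The example does not contradict the theorem of [8], which assumes a start with $\Psi\le\tau$. Our upper and lower bounds for exact line search differ by a polynomial factor in $n$, and we have not determined the best such factor.
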